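# Minimax Regret for Bandits with Deterministically Evolving States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bandit problem in which rewards are scaled by a hidden state, and each pull moves the state a fraction $\lambda$ of the way toward an end state that depends on the arm. Regret is measured against the best sequence of arms over $T$ rounds. For general $\lambda$, the best known bound is of order $\lambda^{-1/3}T^{2/3}$. We show that, for every fixed number of arms $K\ge3$, the minimax regret is $\sqrt T+\lambda^{-5/7}$ up to logarithmic factors, provided that $\lambda T$ exceeds a multiple of $\log^2T$. The upper bound comes from two algorithms, EpochElimination and EpochPrice, which learn from averages over epochs of growing length. The lower bound comes from an instance in which the right opening move depends on an arm that should only be played much later. We also determine exactly when square-root regret is attainable: for $\lambda=T^{-\alpha}$, this is the case if and only if $\alpha\le7/10$ or $\alpha\ge3/2$.

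## 1 Introduction

A platform that selects advertisements or recommendations also changes the people who see them. Intrusive content may collect clicks today while teaching users to ignore the platform, and good content may do the reverse. Hohnhold et al. (2015) measured this effect and found that the propensity to click relaxes exponentially toward a level set by the content shown. Khosravi et al. (2023) turned this finding into the problem of *bandits with deterministically evolving states*. They obtained square-root regret when the state is nearly frozen or moves almost instantly. The optimal regret between these extremes has remained open. Three features make it difficult.

***Hidden, Shared State:*** Each observation confounds the quality of an arm with a state produced by all earlier pulls.

***A Sequence as Benchmark:*** The best policy may alternate between arms that earn reward and arms that restore the state. It also behaves differently near the two ends of the horizon.

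***Early Decisions:*** The best way to use the initial state depends on long-run parameters, and it must be chosen long before the state has mixed.

Our objective is to find the exact cost of these features as a function of the horizon and the rate of evolution.

### 1.1 Contributions and Organization

The question we address is the following: *How much regret against the best sequence of arms is unavoidable when a hidden state takes $1/\lambda$ rounds to respond?*

We first prove an upper bound of order $\sqrt T+1/\lambda$. This already lowers the exponent of $T$ from $2/3$ to $1/2$ for every constant $\lambda\in(0,1)$. Our main result reduces the second term to $\lambda^{-5/7}$, and we prove a matching lower bound. Thus the cost of learning the dynamics is polynomially smaller than the cost of waiting once for them to mix.

Section 2 states the problem. Section 3 presents the algorithms and bounds, with proof sketches, and Section 4 lists what remains open. Appendix A collects notation, and Appendix B contains the complete proofs.

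### 1.2 Background and Related Work

The closest work is that of Khosravi et al. (2023). For $\lambda\in(0,1)$, their explore-then-commit algorithm has regret
$$O\Big(\big(K\log T\cdot\log\lambda/\log(1-\lambda)\big)^{1/3}\,T^{2/3}\Big).$$
They obtain square-root regret when $\lambda$ is at most about $T^{-2}$ or within about $T^{-1/2}$ of one. For fixed $K$, we know of no earlier lower bound beyond the classical $\Omega(\sqrt T)$.

Our starting point is an idea of Fiez et al. (2018), who studied arms that drive a common hidden Markov chain. They hold each arm for an epoch whose length grows with that arm's own count, and they bound separately the transient and the martingale error of the epoch average. Their benchmark is the best fixed arm, as in the later work of Mussi et al. (2023) and Hira et al. (2026). We use their idea twice. EpochElimination applies growing epochs to whole sequences of arms. EpochPrice keeps an epoch length for each arm, but cancels the transient instead of waiting for it to decay.

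Malik et al. (2022) used elimination over cyclic sequences to compete with the best sequence under finite memory, and EpochElimination follows that approach. It also uses phased elimination for linear bandits (Lattimore and Szepesvári, 2020) and barycentric spanners (Awerbuch and Kleinberg, 2008). Our regret decomposition is a verification argument of a kind familiar in optimal control (Krotov, 1996). Optimal paths that approach a steady state and leave it near the horizon are also classical (see Spence and Starrett, 1975).

## 2 Preliminaries

### 2.1 Problem Statement

Each of $K\ge2$ arms has an unknown reward $r_a\in[0,1]$ and an unknown end state $b_a\in[0,1]$. The horizon $T\ge3$ and the rate $\lambda\in(0,1]$ are known. The state starts at $q_1=1$ and is never observed. In round $t$, the decision-maker pulls an arm $a_t$ and observes $Y_t\sim\mathrm{Bernoulli}(r_{a_t}q_t)$. The state then moves to
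$$q_{t+1}=(1-\lambda)q_t+\lambda b_{a_t}.$$
This is the model of Khosravi et al. (2023).

**Definition 1 (Cumulative Regret).** Let $V^*$ be the maximum of $\sum_{t\le T}r_{a_t}q_t$ over all sequences of arms, each generating its own states. The regret of a policy is $V^*-\mathbb E\sum_{t\le T}r_{a_t}q_t$. We write $R^*(K,T,\lambda)$ for its minimax value.

Our tight bounds concern horizons long enough for the state to mix.

**Assumption 1.** $\lambda T\ge C_0K\log^2T$, where $C_0$ is a sufficiently large absolute constant.

We write $x\lesssim y$ if $x\le(K\log T)^Cy$ for an absolute constant $C$, and $x=\tilde O(y)$ if $|x|\lesssim y$. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants only.

### 2.2 Details on Technical Challenges and Insufficiency of Existing Methods

A method that holds each arm until the state settles can lose order $1/\lambda$. The following example suggests how much of this loss is necessary. Theorem 3 makes the calculation rigorous.

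**Example 1 (A Decision Before Mixing).** Take three arms
$$(r_1,b_1)=(\tfrac{17}{20},0),\qquad(r_2,b_2)=(\tfrac7{10},\tfrac14),\qquad(r_3,b_3)=(\tfrac12,\tfrac12\pm2\delta).$$
Arm 3 is best in the long run, but pulling it at the outset costs a constant per round. The right opening move is arm 1 if the sign is positive and arm 2 if it is negative. The wrong move costs about $\delta$ per round for $\delta/\lambda$ rounds.

Only arm 3 reveals the sign. Pulling it $n$ times separates the two possible states by about $\lambda n\delta$. This is detectable within $\delta/\lambda$ rounds only if $(\lambda n\delta)^2\delta/\lambda$ is at least a constant. Exploring and guessing cost the same when $n=\delta^2/\lambda$, which gives $\delta=\lambda^{1/7}$ and regret $\lambda^{-5/7}$.

## 3 Regret Analysis

We begin with a decomposition that holds for any policy. We then analyze the two algorithms and prove the lower bounds.

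### 3.1 Regret Decomposition

For $\lambda\le1/2$, put $\Lambda=-\log(1-\lambda)\in[\lambda,2\lambda]$ and $\tau=\Lambda T$. Let round $t$ occupy the time interval $[(t-1)\Lambda,t\Lambda)$, and let $a=a(u)$ be the arm played at time $u$. The solution of $\dot q=b_a-q$ with $q(0)=1$ passes through the states $q_t$. It moves by at most $\lambda$ in a round, so
$$\Big|\Lambda\sum_t r_{a_t}q_t-\int_0^\tau r_aq\,du\Big|\le\lambda\tau.\tag{1}$$
The words *time* and *duration* will always refer to this scale.

We attach a *price* $s$ to the end state and define $h(s)=\max_a(r_a+sb_a)$. For a Lipschitz price path $s(u)$ with $\kappa=s-\dot s/2>0$, define the loss
$$\mathcal L=q\,\big(h(s)-r_a-sb_a\big)+\frac{(2\kappa q-h(s))^2}{4\kappa}\ \ge0.$$
Differentiation gives
$$r_aq+\frac{d}{du}\frac{sq^2}{2}=q(r_a+sb_a)-\kappa q^2=\frac{h(s)^2}{4\kappa}-\mathcal L.\tag{2}$$

**Proposition 1 (Regret Decomposition).** *For every sequence of arms and every such price path with $s(\tau)=0$,*
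$$V^*-\sum_tr_{a_t}q_t\le\frac1\Lambda\int_0^\tau\mathcal L\,du+2\lambda T.$$

*Proof.* By (2), the integral $\int_0^\tau(r_aq+\mathcal L)\,du$ is the same for all sequences of arms. The optimal sequence has nonnegative loss. Apply (1) to it and to the given sequence. ∎

The price path may be chosen after the arms have been played. We therefore never need to compare a policy with the optimal sequence directly.

### 3.2 Preliminaries for Algorithm-Based Regret Bounds

A *model* is a pair of vectors $(r,b)$ with entries in $[0,1]$. For a distribution $\pi$ over arms, called a *mixture*, a subscript $\pi$ denotes an average over arms. Define
$$g=\max_\pi r_\pi b_\pi,\qquad F(s)=\frac{h(s)^2}{4s}.$$

**Lemma 1 (Prices and Mixtures).** *In every model, a mixture of at most two arms attains $g$. For every $\pi$ and $s>0$,*
$$F-r_\pi b_\pi=b_\pi(h-r_\pi-sb_\pi)+s\Big(b_\pi-\frac h{2s}\Big)^2\ \ge\ \frac h{4s}(h-r_\pi-sb_\pi).\tag{3}$$
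*If all entries are positive, the optimal point $(\bar r,\bar b)=(r_\pi,b_\pi)$ is unique, and $\bar s=\bar r/\bar b$ is continuous in the model. Moreover, with $\rho=\max_ar_a$:*

1. *$\sqrt F$ is convex in $\log s$, $F(\bar s)=g$, and $F(s)\ge g\cosh^2(\frac12\log(s/\bar s))$.*
2. *For $0\le s\le\bar s$, we have $\rho\le h(s)\le2\rho$, and some arm attaining $h(s)$ has $r_a\ge\rho/2$.*

The proof is in Appendix B.1. Next we describe price paths that come with a target $Q$ for the state. Fix $\varepsilon>0$ and a positive model with $g\ge2\varepsilon^2$. For $s\le\bar s$, set
$$\gamma=g-\varepsilon^2,\qquad D=F-\gamma,\qquad\omega=\sqrt{D/F},\qquad Q_\pm=\frac{\sqrt F\pm\sqrt D}{\sqrt s}.$$
Note that $Q_-=2\gamma/(h(1+\omega))$ extends continuously to $s=0$, where $\omega=1$.

**Lemma 2 (Price Paths).** *Let $Q$ be $Q_+$ or $Q_-$, and let $\dot s=2s-h/Q$, so that $2\kappa=h/Q$. Away from the kinks of $h$, we have $\dot Q=\partial h(s)-Q$, where $\partial h$ is the slope of $h$. Furthermore,*
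$$\dot s=\frac{2s\omega}{1+\omega}\ \text{ for }Q_+,\qquad\dot s=-\frac{h^2\omega(1+\omega)}{2\gamma}\ \text{ for }Q_-.\tag{4}$$
*The function $\omega$ is nonincreasing in $s$, and*
$$1\ge\omega\ge\max\Big\{\frac\varepsilon{\sqrt g},\ \frac{\bar s-s}{\bar s+s}\Big\}.\tag{5}$$

*Proof.* Both targets solve $Qh-sQ^2=\gamma$. Differentiating gives $(h-2sQ)\dot Q+Q(\partial h-Q)\dot s=0$. Since $Q\dot s=2sQ-h\ne0$, the first claim follows. Substitution gives (4). The remaining claims follow from $\omega^2=1-\gamma/F$ and part 1 of Lemma 1. ∎

All upper bounds are proved on the event
$$\mathcal E=\Big\{\Big|\sum_{t\in I}(Y_t-r_{a_t}q_t)\Big|\le2\sqrt{|I|\log T}\ \text{ for every interval of rounds }I\Big\}.$$
By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(\mathcal E^c)\le1/T$. The complement therefore adds at most one to the regret. If an instruction cannot be carried out there, the algorithm plays arbitrarily.

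### 3.3 EpochElimination Algorithm Analysis

For a finite sequence $w$ of arms, let $U(w)$ be the limiting reward per repetition when $w$ is repeated forever. With cyclic indices,
$$U(w)=\sum_{t=1}^{|w|}\sum_{k\ge1}\lambda(1-\lambda)^{k-1}r_{w_t}b_{w_{t-k}}=\langle\phi(w),rb^\top\rangle,$$
where $\phi(w)\in\mathbb R^{K\times K}$ is known. Every finite subset of $\mathbb R^d$ contains a *barycentric spanner*: at most $d$ members that express every member as a linear combination with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).

The algorithm receives a set of *blocks*, which are sequences of a common length $\ell\le2/\lambda$, and a tolerance $A$. A concatenation of blocks is a *program*. The algorithm stops after a prescribed number of rounds, which is a multiple of $\ell$ and at most $T$.

> **Algorithm 1: EpochElimination.** Initially the blocks are active. Repeat the following phase, in which $n$ is the length of the active programs.
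>
> 1. Choose a barycentric spanner of the vectors $\phi(w)$ of the active programs.
> 2. For each $w$ in the spanner, play an epoch of $1+\lceil\log T/(\lambda n)\rceil$ repetitions of $w$. Let $\hat U(w)$ be the reward observed in the last repetition.
> 3. Extend $\hat U$ to all active programs using the spanner coefficients.
> 4. Keep the programs with $\hat U(w)\ge\max\hat U-3A-2\xi$, where $\xi=3K^2\sqrt{n\log T}$.
> 5. Replace the active set by all concatenations of two kept programs.

Let $v^*$ be the supremum of $U(w)/|w|$ over programs, and let $\Delta(w)=|w|v^*-U(w)\ge0$.

**Theorem 1 (Bound on the Epochs of EpochElimination).** *Suppose that all programs $w,w'$ satisfy*
$$|U(ww')-U(w)-U(w')|\le A\qquad\text{and}\qquad\Delta(w)\lesssim\lambda A|w|.\tag{6}$$
*On $\mathcal E$, Algorithm 1 plays $\tilde O(1)$ epochs, each of which is a program with $\Delta\lesssim\sqrt T+A$.*

*Proof (sketch).* By (6), every piece of a best long program is nearly optimal. These pieces survive every phase, which forces all other survivors to be nearly optimal too. The complete proof is in Appendix B.2. ∎

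**Corollary 1 (Regret Bound for EpochElimination).** *For every $\lambda\in(0,1]$, we have $R^*\lesssim\sqrt T+1/\lambda$.*

*Proof.* Use single arms as blocks. From any initial state, the reward of $w$ is within $1/\lambda$ of $U(w)$. Hence (6) holds with $A=3/\lambda$, and $V^*\le Tv^*+1/\lambda$. Sum the bound of Theorem 1 over the epochs. ∎

### 3.4 EpochPrice Algorithm Analysis

Put $\varepsilon=\lambda^{1/7}$. By Corollary 1, it remains to treat the case
$$\lambda\le T^{-1/2},\qquad\varepsilon\le(K\log T)^{-C_1}.\tag{7}$$
The constants $C_2,C_3,C_4,C_1$ below are absolute and are chosen sufficiently large in that order. Fix powers of two $B\asymp\varepsilon^{-5}$ and $M\asymp\varepsilon^{-6}$, so that $\lambda B\asymp\varepsilon^2$ and $\lambda M\asymp\varepsilon$.

**Calibration.** The algorithm first pulls each arm $\lceil\varepsilon^{-4}\rceil$ times, during which $q_t\ge1-\varepsilon^2$. Let $\hat r_a$ be the empirical mean plus $3\varepsilon^2\sqrt{\log T}$, truncated at one. On $\mathcal E$,
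$$\max\{r_a,2\varepsilon^2\}\le\hat r_a\le r_a+6\varepsilon^2\sqrt{\log T}.$$
From now on, $\rho=\max_a\hat r_a$.

The algorithm maintains a shrinking box of end-state vectors, initially $[2\varepsilon^2/\rho,1]^K$. A *box model* is a pair $\theta=(\hat r,b^\theta)$ with $b^\theta$ in the box. Every box model is positive and has $g^\theta\ge2\varepsilon^2$. A tilde marks the box model with the largest end states, which we call the *top model*. Quantities such as $h$, $F$ and $g$ refer to the true model when they carry no mark. Let $e_a$ be $\varepsilon^2$ plus $\rho$ times the length of side $a$ of the box.

**Probes.** A probe of arm $a$ has a length $n$, a window $m$ with $n\le m\le M$, and a reference arm $j$ with $\hat r_j\ge\rho/2$. It plays $j$ for $2m$ rounds, then $a$ for $n$ rounds, then $j$ for $m$ rounds.

**Lemma 3 (Estimation Without Mixing).** *A probe yields an interval of radius $C_2\sqrt{\log T}/(\rho\lambda n\sqrt m)$ that contains $\max\{b_a,2\varepsilon^2/\rho\}$ on $\mathcal E$, whatever the state in which the probe starts.*

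The proof is in Appendix B.3. After a probe, side $a$ of the box is intersected with this interval, which gives $e_a\lesssim1/(\lambda n\sqrt m)$.

**The epoch rule.** The algorithm keeps a price $s$, a weight $W$, and a *planning model* whose $\bar s$ is at least $s$. The reference arm of a probe is the arm supplied by part 2 of Lemma 1 for the planning model. In any model, the *gap* of arm $a$ is
$$G_a=W\big(h(s)-r_a-sb_a\big).$$
Each arm has its own epoch length $n_a$, initially $B$. Arm $a$ is *due* if $n_a<M$ and $n_a\tilde G_a\le B$.

If some arm $a$ is due, the rule probes it with length $2n_a$ and window $M$, and doubles $n_a$ on completion. Otherwise it plays, for one round, the first arm with $\tilde G_a=0$. We call such a round *regular*.

An *opening price* of a box model is a solution $s\le\bar s$ of $\sqrt F+\sqrt{F-g}=\sqrt s$, all computed in that model. One exists, because the left side diverges as $s\to0$ and $g\le\bar s$. An opening price satisfies $h(s)=s+g$ and $h(s)/2\le s\le h(s)$, so it lies in $[\rho/2,2\rho]$.

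> **Algorithm 2: EpochPrice.**
>
> 1. *Opening.* Calibrate. For $m=B,2B,\dots,M$, probe every arm with length $B$ and window $m$; this is the *warm-up*. Then probe due arms until none is due. Throughout, $s$ is the largest opening price of any box model, that model plans, and $W=\rho/s$. Call the final price $s_0$.
> 2. *Descent.* The top model plans, and $W=\rho/s$. Starting from $s_0$, move the price by (4) for $\tilde Q_+$ and follow the epoch rule. Stop as soon as some box model has $\bar s=s$, abandoning any unfinished probe. Mark this model and price by $\circ$, and freeze $W=\rho/s^\circ$.
> 3. *Plateau.* Let $\tau^\circ$ be the time that (4) for $Q_-^\circ$ takes to move from $s^\circ$ to $0$. Until time $\tau-\tau^\circ$, run Algorithm 1 on the admissible blocks defined below, with $A=(K\log T)^{C_4}B$. Fill any remainder with a prefix of one such block.
> 4. *Closing.* The model $\circ$ plans. Move the price by (4) for $Q_-^\circ$ and follow the epoch rule.

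Set $\ell=\lceil1/\lambda\rceil$. A mixture of at most two arms, with weights in $\ell^{-1}\mathbb Z$, is *admissible* if $g^\circ-\hat r_\pi b^\circ_\pi\le(K\log T)^{C_3}\varepsilon^2$. Its block spreads the two arms evenly over $\ell$ rounds, so that in every prefix each count is within one of its proportional share.

**Theorem 2 (Regret Bound for EpochPrice).** *Under Assumption 1 and (7), Algorithm 2 has regret $\tilde O(\sqrt T+\lambda^{-5/7})$. Consequently, $R^*\lesssim\sqrt T+\lambda^{-5/7}$ whenever Assumption 1 holds.*

*Proof (sketch).* There are $\tilde O(1)$ probes, and each costs $\tilde O(B)$. They ensure that $e_a\lesssim\varepsilon(\varepsilon+G_a)$, so each arm is known to an accuracy proportional to its own gap. This keeps the suitably scaled state within $\tilde O(\varepsilon)$ of its target. The loss is quadratic in that deviation, so the transient stages cost $\tilde O(\varepsilon^2/\lambda)$. On the plateau, all admissible blocks keep the state in a narrow band, and Theorem 1 applies with $A\lesssim B$. The complete proof is in Appendix B.4. ∎

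### 3.5 Lower Bounds

**Theorem 3 (Matching Lower Bound).** *If $K\ge3$ and Assumption 1 holds, then $R^*=\Omega(\sqrt T+\lambda^{-5/7})$.*

*Proof (sketch).* For Example 1, a potential function expresses the regret as a sum of nonnegative losses, up to a small error. We stop the policy after $\delta/\lambda$ rounds, or earlier if it pulls arm 3 about $\delta^2/\lambda$ times. Until then, the two signs cannot be distinguished. The complete proof is in Appendix B.5. ∎

For slower evolution we record two simple bounds, proved in Appendix B.6. The upper bound treats the state as exogenous, as Khosravi et al. (2023) do in this range.

**Proposition 2 (Slow Evolution).** *For all $K\ge2$ and $\lambda\in(0,1]$,*
$$\Omega\big(\min\{1,\lambda T\}\min\{T,\lambda^{-2/3}\}\big)\le R^*\le\sqrt{2KT\log K}+\lambda T^2.$$

Together with the classical $\Omega(\sqrt T)$ bound, these results give the following.

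**Corollary 2 (Minimax Exponents).** *Fix $K\ge3$ and $\alpha\ge0$, and let $\lambda=T^{-\alpha}$. If $\alpha<1$, then $R^*=T^{\max\{1/2,\,5\alpha/7\}+o(1)}$. In general, $R^*=T^{1/2+o(1)}$ if and only if $\alpha\le7/10$ or $\alpha\ge3/2$.*

#### 3.5.1 Discussion of Regret Bounds

The table compares exponents of $T$ for fixed $K\ge3$.

| Rate | Khosravi et al. (2023) | Minimax exponent |
|---|---|---|
| constant $\lambda\in(0,1)$ | $2/3$ | $1/2$ |
| $0<\alpha\le7/10$ | $(2+\alpha)/3$ | $1/2$ |
| $7/10<\alpha<1$ | $(2+\alpha)/3$ | $5\alpha/7$ |

For $14/15<\alpha<1$, the minimax exponent exceeds $2/3$. Hence no $T^{2/3}$ bound can hold uniformly in $\lambda$. Our upper bounds are polynomial in $K$, but we have not optimized that dependence, and the earlier bound can be smaller when $K$ is large relative to $T$.

## 4 Conclusion and Future Work

For a fixed number of at least three arms, we have determined the minimax regret up to logarithmic factors whenever the state mixes within the horizon. The exact rate for $1\le\alpha<3/2$ remains open, as do the optimal dependence on $K$ and the case of two arms when $7/10<\alpha<1$. Our algorithms use knowledge of $\lambda$ and search over exponentially many programs. It would be useful to remove either requirement.

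## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $\Lambda,\ \tau$ | Duration of a round and of the horizon |
| $s,\ \kappa,\ \mathcal L$ | Price, $s-\dot s/2$, and loss |
| $h,\ F,\ g$ | $\max_a(r_a+sb_a)$, $h^2/(4s)$, and $\max_\pi r_\pi b_\pi$ |
| $D,\ \omega,\ Q_\pm$ | $F-g+\varepsilon^2$, $\sqrt{D/F}$, and the target states |
| $\varepsilon,\ B,\ M$ | $\lambda^{1/7}$, and the shortest and longest probe lengths |
| $\rho,\ W$ | $\max_a\hat r_a$, and the weight |
| $G_a,\ e_a,\ n_a$ | Gap, uncertainty, and epoch length of arm $a$ |
| Marks $\theta$, tilde, $\circ$ | A box model, the top model, and the closing model |

## Appendix B. Proofs

### B.1 Proof of Lemma 1

The points $(r_\pi,b_\pi)$ fill a polygon, and their product is maximized on its boundary. So two arms suffice. The identity in (3) follows by expansion. For the inequality, put $I=r_\pi+sb_\pi\le h$. Since $I^2\ge4sr_\pi b_\pi$,
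$$h(h-I)\le h^2-I^2\le4s(F-r_\pi b_\pi).$$

For positive models, uniqueness and continuity follow from the strict concavity of $\log r+\log b$. First-order optimality gives $r_a/\bar r+b_a/\bar b\le2$ for every arm. Thus $h(\bar s)=2\bar r$ and $F(\bar s)=g$. The function $\sqrt F=\max_a(r_as^{-1/2}+b_as^{1/2})/2$ is convex in $\log s$, and $h(s)\ge\bar r+s\bar b$ completes part 1.

For $s\le\bar s$, monotonicity gives $\rho\le h(s)\le2\bar r\le2\rho$. If $s<\bar s$ and $a$ attains $h(s)$, then
$$r_a+sb_a\ge\bar r+s\bar b,\qquad r_a+\bar sb_a\le\bar r+\bar s\bar b.$$
These force $b_a\le\bar b$, and hence $r_a\ge\bar r\ge\rho/2$. If $s=\bar s$, take an arm with $r_a\ge\bar r$ from the support of an optimal mixture. ∎

### B.2 Proof of Theorem 1

There are $O(\log T)$ phases, each with at most $K^2$ epochs. When the last repetition of an epoch begins, the state is within $1/T$ of its periodic value. On $\mathcal E$, each spanner estimate therefore has error at most $2\sqrt{n\log T}+1$. So $|\hat U-U|\le\xi$ on the active programs of every completed phase.

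Fix $N=2^k\ell\ge2T$, and let $w^*$ minimize $\Delta$ among programs of length $N$. For any program $z$, its $N$-fold repetition splits into $|z|$ programs of length $N$. By (6),
$$N\Delta(z)\ge|z|\,(\Delta(w^*)-A).$$
The infimum of $\Delta(z)/|z|$ is zero, so $\Delta(w^*)\le A$. Applying (6) twice more shows that every run of consecutive blocks in $w^*$ has $\Delta\le3A$.

By induction, in the phase with length $n$, all $N/n$ consecutive pieces of $w^*$ are active and are kept. Indeed, their estimates are at least $nv^*-3A-\xi$, while no estimate exceeds $nv^*+\xi$. Every kept program then has $\Delta\le6A+4\xi$, and every program active in the next phase has $\Delta\le13A+8\xi$. In the first phase, $\Delta\lesssim A$ by (6) and $\ell\le2/\lambda$.

The epoch built from $w$ has $\Delta$ at most $\big(2+\log T/(\lambda|w|)\big)\Delta(w)$, which is $\tilde O(\sqrt T+A)$ by (6). Truncating the last epoch increases this by at most $A$. ∎

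### B.3 Proof of Lemma 3

Let $q$ be the initial state of the probe, and put
$$z=(1-\lambda)^m,\qquad z_n=(1-\lambda)^n,\qquad\nu=\frac{1-z}{\lambda m},\qquad x=\nu r_j(q-b_j).$$
The mean rewards over the three windows of $m$ pulls of $j$ are
$$y_1=r_jb_j+x,\qquad y_2=r_jb_j+zx,\qquad y_3=r_jb_j+z_nz^2x+\nu(1-z_n)r_j(b_a-b_j).$$
Therefore $x=(y_1-y_2)/(1-z)$ and
$$r_jb_a=y_1-x+\frac{y_3-y_1+(1-z_nz^2)x}{\nu(1-z_n)}.$$
Since $\lambda M\le1/2$, we have $\nu\asymp1$, $1-z\asymp\lambda m$, $1-z_n\asymp\lambda n$, and $1-z_nz^2\le3\lambda m$. So the right side is a known linear form in $y_1,y_2,y_3$ with coefficients $O(1/(\lambda n))$.

Substitute the observed window averages, whose errors are at most $2\sqrt{\log T/m}$, and divide by $\hat r_j\ge\rho/2$. This estimates $b_a$ with error
$$O\Big(\frac{\sqrt{\log T}}\rho\Big(\frac1{\lambda n\sqrt m}+\varepsilon^2\Big)\Big).$$
Since $1/(\lambda n\sqrt m)=\Omega(\varepsilon^2)$, the stated radius covers both this error and the floor $2\varepsilon^2/\rho$. ∎

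### B.4 Proof of Theorem 2

We work on $\mathcal E$ and construct a price path with
$$\int_0^\tau\mathcal L\,du\lesssim\varepsilon^2+\lambda\sqrt T.$$
Since $\lambda T\le\sqrt T$, Proposition 1 then proves the theorem. In the descent and the closing, the path is the algorithm's own price. Steps 4 and 6 define it in the other stages.

By (7), any quantity shown to be $\tilde O(\varepsilon)$ may be taken to be at most $1/2$. A round cut by a stage boundary adds only $\tilde O(\lambda)$ to the integrated losses and scaled state errors below, and we omit it.

**Step 1: Scales and durations.** There are $O(K\log T)$ probes, each of at most $4M$ rounds. Their total duration is therefore $\tilde O(\varepsilon)$, as is the duration of the opening.

The box is connected, $\bar s$ is continuous, and the model with opening price $s_0$ has $\bar s\ge s_0$. Thus every box model has $\bar s>s$ until the descent stops, and the descent is well defined. Every box model has $\bar s\le\rho^2/(2\varepsilon^2)$. Consequently,
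$$W\le2,\qquad Ws\le\rho,\qquad\varepsilon^2\le\rho W\le2.\tag{8}$$

In the descent, $0<\dot s\le s$ and $\kappa\asymp s$. While the top model is unchanged, (4) and (5) show that $z=\log(\bar s/s)$ decreases at rate at least $\max\{\varepsilon,\tanh(z/2)\}$. As $z=O(\log T)$, this lasts for time $O(\log T)$. So the descent has duration $O(K\log^2T)$.

In the closing, Lemmas 1 and 2 give
$$g^\circ\asymp\rho W=W^2s^\circ,\qquad Q_-^\circ\asymp W,\qquad\kappa\asymp s^\circ,\qquad|\dot s|\asymp s^\circ\omega^\circ.\tag{9}$$
By (5), $\tau^\circ=O(\log T)$. Assumption 1 therefore leaves a plateau of duration at least $4\log T$.

**Step 2: Accuracy.** By Lemma 3 and (8), every box model satisfies
$$W\big|(\hat r_a+sb_a^\theta)-(r_a+sb_a)\big|\lesssim e_a,\qquad|\hat r_\pi b_\pi^\theta-r_\pi b_\pi|\lesssim e_\pi.\tag{10}$$
After the warm-up, $e_a\lesssim\varepsilon B/n_a\le\varepsilon$. The true gaps then agree to within $\tilde O(\varepsilon)$ with those of any model that was in the box at the end of the warm-up.

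We claim that, from the end of the opening to the end of the descent,
$$e_a\lesssim\varepsilon(\varepsilon+G_a)\quad\text{for every }a.\tag{11}$$
When no arm is due, each arm has $n_a=M$ or $B/n_a<\tilde G_a$, which gives (11). Any other moment comes at most $\tilde O(\varepsilon)$ after such a moment. In between, $e_a$ cannot grow, and
$$G_a=\rho\max_j\big\{(r_j-r_a)/s+b_j-b_a\big\}$$
changes at rate at most $\rho^2\dot s/s^2\le2$. This proves the claim.

Fix a moment in this period and a box model $\theta$. An arm attaining $h^\theta(s)$ or $h(s)$ has $G_a\lesssim\varepsilon$, and hence $e_a\lesssim\varepsilon^2$. Combining this with (10), (8), and part 2 of Lemma 1 for the planning model gives
$$W|h^\theta-h|\lesssim\varepsilon^2,\qquad h,h^\theta\lesssim\rho,\qquad|F^\theta-F|\lesssim\varepsilon^2,\qquad b_a,b_a^\theta\lesssim W.\tag{12}$$

Put $d_\pi=F-r_\pi b_\pi$ and $d_\pi^\theta=F^\theta-\hat r_\pi b^\theta_\pi$. Since $h^\theta\ge\rho$, inequality (3) gives $G_\pi^\theta\le4d_\pi^\theta$. By (10)–(12), both $e_\pi$ and $|d_\pi^\theta-d_\pi|$ are $\tilde O(\varepsilon^2+\varepsilon d_\pi^\theta)$. In particular, $d_\pi^\theta\le2d_\pi+\tilde O(\varepsilon^2)$, so
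$$e_\pi+|d_\pi^\theta-d_\pi|\lesssim\varepsilon^2+\varepsilon\min\{d_\pi^\theta,d_\pi\}.\tag{13}$$
For the true model, too, write $D=F-g+\varepsilon^2=\varepsilon^2+\min_\pi d_\pi$. Then $\varepsilon^2\le D\lesssim1$, and (13) yields $|D^\theta-D|\lesssim\varepsilon^2+\varepsilon D$. Hence
$$\big|\sqrt{F^\theta}-\sqrt F\big|+\big|\sqrt{D^\theta}-\sqrt D\big|\lesssim\varepsilon.\tag{14}$$

**Step 3: The gaps of the played arms.** In the closing, $|\dot G_a|\le W|\dot s|\max_jb_j\lesssim1$ by (9) and (12). Step 2 gave the same bound in the descent.

In a regular round, the played arm has $\tilde G_a=0$ and is not due, so $n_a=M$. Since $h\le\tilde h$, (10) gives $G_a\lesssim\varepsilon^2$ throughout the round.

During a probe, the reference arm has $G_j\lesssim\varepsilon$ and the probed arm has $G_a\lesssim B/n_a+\varepsilon$. The probe therefore contributes $\tilde O(\lambda(B+\varepsilon M))=\tilde O(\varepsilon^2)$ to the integrated gap. Summing over the descent and the closing,
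$$\int G_{a(u)}\,du\lesssim\varepsilon^2.\tag{15}$$
This bounds the first term of $\mathcal L$ wherever $q\lesssim W$. For the second term, if the planning model $\theta$ has target $Q$, then $2\kappa=h^\theta/Q$ gives
$$\frac{(2\kappa q-h)^2}{4\kappa}\le2\kappa(q-Q)^2+\frac{(h^\theta-h)^2}{2\kappa}.\tag{16}$$

**Step 4: The opening.** Let $H=h^\theta(s_0)\in[\rho,2\rho]$, where $\theta$ is the final planning model of the opening. Define the price path backward from $s_0$ by $\dot s=2s-H$, so that $2\kappa=H$.

Throughout the opening, this path satisfies $|s-s_0|\lesssim\rho\varepsilon$, and $1-q\lesssim\varepsilon$. By (12), the second term of $\mathcal L$ is $\tilde O((\rho\varepsilon+\varepsilon^2)^2/\rho)=\tilde O(\varepsilon^2)$. The first term is at most $Z_a+\tilde O(\varepsilon)$, where
$$Z_a=h(s_0)-r_a-s_0b_a=O(1).$$
It therefore suffices to show that $\sum_tZ_{a_t}\lesssim B$ over the opening.

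Consider a probe begun when the algorithm's price is $s_1$, and let $e=\max_ae_a$ at that moment. The boxes are nested, so $s_1\ge s_0$, and both are opening prices of models in the current box. By (10), both $h(s_0)-s_0$ and $h(s_1)-s_1$ equal $g+\tilde O(e)$. As $b_a\le1$,
$$Z_a=\big(h(s_0)-s_0\big)+s_0(1-b_a)-r_a\le h(s_1)-r_a-s_1b_a+\tilde O(e).$$
In particular, the reference arm has $Z_j\lesssim e$.

In a warm-up pass with $m>B$, the preceding pass gives $e\lesssim1/(\lambda B\sqrt m)$. The reference rounds thus contribute $\tilde O(\sqrt M/(\lambda B))=\tilde O(B)$. The calibration and all other warm-up rounds number $\tilde O(B)$. After the warm-up, $e\lesssim\varepsilon$, and the displayed inequality shows that each probe contributes $\tilde O(B+\varepsilon M)=\tilde O(B)$. The opening therefore has integrated loss $\tilde O(\varepsilon^2)$.

**Step 5: The descent.** Let $\zeta=\sqrt s\,(q-\tilde Q_+)$. Initially $|\zeta|\lesssim\varepsilon$, by (14), the definition of an opening price, and $1-q\lesssim\varepsilon$. At each of the $\tilde O(1)$ updates, the old and new top models both lie in the old box. So $\zeta$ jumps by $\tilde O(\varepsilon)$, again by (14). Between updates, Lemma 2 gives
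$$\dot\zeta=\Big(\frac{\dot s}{2s}-1\Big)\zeta+\sqrt s\,\big(b_a-\partial\tilde h(s)\big).$$
The coefficient of $\zeta$ is at most $-1/2$.

In a regular round in which $s$ meets no kink of $\tilde h$, we have $\partial\tilde h=\tilde b_a$. The last term is then $\tilde O(\sqrt s\,\varepsilon^2/\rho)=\tilde O(\varepsilon)$ by (8). The price is strictly increasing, so only $\tilde O(1)$ rounds meet a kink. These rounds and the probes have total duration $\tilde O(\varepsilon)$, and during them the last term is $\tilde O(\sqrt s\,W)=\tilde O(1)$.

Thus $|\zeta|\lesssim\varepsilon$ throughout, which also gives $q\lesssim W$. By (12), the right side of (16) is $\tilde O(\varepsilon^2+\varepsilon^4/(\rho W))=\tilde O(\varepsilon^2)$. With (15), the descent has integrated loss $\tilde O(\varepsilon^2)$.

**Step 6: The plateau.** In this step, $h$, $F$ and the gaps are evaluated at $s^\circ$ unless an argument is shown. Put $q^\circ=h/(2s^\circ)$, so that $\sqrt{s^\circ}q^\circ=\sqrt F$.

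Since $D^\circ=\varepsilon^2$, (14) gives $0\le F-g\lesssim\varepsilon^2$. Rounding a true optimal two-arm mixture to the grid loses $O(\lambda)$ in value. By (13), the rounded mixture is admissible when $C_3$ is large. Conversely, by (3), (10), (12) and (13), every admissible mixture satisfies
$$G_\pi\lesssim\varepsilon^2,\qquad\sqrt{s^\circ}\,|b_\pi-q^\circ|\lesssim\varepsilon.$$

Along a program, let $\pi(u)$ be the mixture of the current block. Even spreading bounds the running integral of $b_{a(u)}-b_{\pi(u)}$ by $\Lambda\max_ab_a$. Integrating by parts, the state stays within $2\Lambda\max_ab_a$ of the solution driven by $b_{\pi(u)}$. This has two consequences.

First, $v^*\ge g-O(\lambda)$. Second, the bound
$$\sqrt{s^\circ}\,|q-q^\circ|\lesssim\varepsilon\tag{17}$$
holds uniformly along all programs started from the initial state of the plateau, which itself satisfies (17) by Step 5 and (14). By taking limits, (17) holds for the periodic state of every program. It then also holds along all programs started from such a state.

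Let $J(w,q)$ be the integrated loss of a program $w$, started from one of these states $q$, under the constant price $s^\circ$. Its integrand is $qG_a/W+s^\circ(q-q^\circ)^2$. A block has duration in $[1,4]$, so each block contributes $\tilde O(\varepsilon^2)$. Two trajectories under the same program differ by $\tilde O(\varepsilon e^{-u}/\sqrt{s^\circ})$ after time $u$. Summing over blocks and using $W\sqrt{s^\circ}\ge\varepsilon$, we get
$$|J(w,q)-J(w,q')|\lesssim\varepsilon^2.\tag{18}$$

In round $t$, the reward $r_aq_t$ exceeds the time average of $r_aq$ by $\chi r_a(q_t-b_a)$, where $\chi=1-\lambda/\Lambda\in[0,\lambda]$. Hence (2) gives
$$S(w,q):=\sum_tr_{w_t}q_t+\frac{s^\circ(q_{\rm end}^2-q^2)}{2\Lambda}=|w|F-\frac{J(w,q)}\Lambda+\chi\sum_tr_{w_t}(q_t-b_{w_t}).\tag{19}$$
The quantity $S$ is additive under concatenation and equals $U(w)$ at the periodic state. Changing $q$ changes the last term by at most one. By (18), $S(w,q)=U(w)+\tilde O(B)$, which proves the first condition in (6) when $C_4$ is large. Equation (19) also gives $U(w)/|w|=F+\tilde O(\varepsilon^2)$, which proves the second.

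Let $P$ be the time interval of the plateau. Theorem 1, equation (19), and $v^*\ge g-O(\lambda)$ show that the integrated loss on $P$ under the constant price is at most
$$|P|(F-g)+\tilde O(\varepsilon^2+\lambda\sqrt T).\tag{20}$$

We remove the first term by changing the price used in the analysis. By (2), switching to another path with both endpoints at $s^\circ$ changes the integrated loss by $\int_Ph(s)^2/(4\kappa)\,du-|P|F$.

Let $\dagger$ mark the true model with every entry raised to at least $1/T$. The top model dominates it, so $F^\dagger(s^\circ)\le g+\tilde O(\varepsilon^2)$. Also $g\le g^\dagger\le g+3/T$. Put $y=\log(\bar s^\dagger/s^\circ)$. Both prices lie in $[1/T,T]$, so $\eta=y/(2\log T)$ has $|\eta|\le1$. Part 1 of Lemma 1 gives $g^\dagger y^2\lesssim\varepsilon^2$.

Move $\log s$ at rate $\eta$ during the first $2\log T$ units of $P$. Hold $s=\bar s^\dagger$, and then return at rate $-\eta$ during the last $2\log T$ units. By convexity, $F(s)\le F^\dagger(s^\circ)$ on both ramps. Their combined contribution to $\int h(s)^2/(4\kappa)\,du$ is at most
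$$2\log T\cdot F^\dagger(s^\circ)\Big(\frac1{1-\eta/2}+\frac1{1+\eta/2}\Big)\le4\log T\cdot F^\dagger(s^\circ)(1+\eta^2)\le4g\log T+\tilde O(\varepsilon^2).$$
Between the ramps, the integrand is at most $g+3/T$. The whole integral is thus at most $g|P|+\tilde O(\varepsilon^2)$. With (20), the plateau has integrated loss $\tilde O(\varepsilon^2+\lambda\sqrt T)$.

**Step 7: The closing.** Write $Q=Q_-^\circ$ and $\omega=\omega^\circ(s)$, and let $e_a^\circ$ be the value of $e_a$ at the end of the descent. Suppose that $G_a(s)\lesssim\varepsilon$. By (12), (9) and (5),
$$G_a(s^\circ)\lesssim\varepsilon+W^2(s^\circ-s)\lesssim\varepsilon+g^\circ\omega.$$
Then (11) and (5) give $e_a^\circ\lesssim\varepsilon^2+\varepsilon g^\circ\omega\lesssim\varepsilon\sqrt{g^\circ}\,\omega$. Apply this to the arms attaining $h(s)$ and $h^\circ(s)$, and use (10) and $\sqrt{g^\circ}\asymp W\sqrt{s^\circ}$. We obtain
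$$|h^\circ(s)-h(s)|\lesssim\varepsilon\sqrt{s^\circ}\,\omega.\tag{21}$$
Define $f_a(s)=r_a+sb_a-h^\circ(s)$. In regular rounds the played arm has $G_a\lesssim\varepsilon^2$, so $f_a$ obeys the bound (21) as well. By (9), $|f_a/\dot s|\lesssim\varepsilon/\sqrt{s^\circ}$ in those rounds.

Let $u_0$ be the start of the closing. Lemma 2 gives
$$q(u)-Q(u)=e^{u_0-u}\big(q(u_0)-Q(u_0)\big)+\int_{u_0}^ue^{v-u}\big(b_{a(v)}-\partial h^\circ(s(v))\big)\,dv.$$
The first term is $\tilde O(\varepsilon/\sqrt{s^\circ})$ by (17) and (14). The probes contribute $\tilde O(\varepsilon W)=\tilde O(\varepsilon/\sqrt{s^\circ})$ to the integral.

The price is monotone and there are $\tilde O(1)$ top models, so the regular rounds form $\tilde O(1)$ intervals with a constant arm. On each of them the integral equals $-\int\psi\,df_a$, where $\psi(v)=e^{v-u}/|\dot s(v)|$. Integration by parts bounds its absolute value by
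$$\sup|f_a\psi|\cdot\big(2+\mathrm{TV}(\log\psi)\big),$$
where TV denotes total variation. In (4), both $h^\circ\in[\rho,2\rho]$ and $\omega\in[\varepsilon,1]$ are monotone. Hence $\mathrm{TV}(\log\psi)=O(\log T)$, and each interval contributes $\tilde O(\varepsilon/\sqrt{s^\circ})$.

It follows that $\sqrt{s^\circ}\,|q-Q|\lesssim\varepsilon$ and $q\lesssim W$ throughout. By (15), (16), (9) and (21), the closing has integrated loss $\tilde O(\varepsilon^2)$.

The four pieces form a Lipschitz price path with $\kappa>0$ and $s(\tau)=0$. Adding their losses completes the proof. ∎

### B.5 Proof of Theorem 3

Setting every $b_a=1$ gives an ordinary Bernoulli bandit, so $R^*=\Omega(\sqrt T)$ (Auer et al., 2002). We may therefore assume that $\lambda^{-5/7}\ge\sqrt T$ and that $\lambda$ is below a small absolute constant. In particular, $\lambda T\le\lambda^{-3/7}$.

Use the two instances of Example 1 with $\delta=c\lambda^{1/7}$, where $c$ is a small absolute constant. Any additional arms are copies of arm 1 and are counted with it. Put $g=r_3b_3=\frac14\pm\delta$ and $\bar s=r_3/b_3$.

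**A potential.** For $q>b_a$, let $p_a(q)=(r_aq-g)/(q-b_a)$. Define
$$p(q)=\max\Big\{0,\max_{a:\,b_a<q}p_a(q)\Big\},\qquad\Gamma_a(q)=g-r_aq+p(q)(q-b_a),\qquad\Psi(q)=\int_0^qp.$$
Clearly $\Gamma_a(q)\ge0$ when $b_a<q$. Every arm has $r_a+\bar sb_a\le1$, so
$$r_aq+\bar sq(b_a-q)\le q-\bar sq^2\le g.$$
This shows first that $p(q)\le\bar sq$, and then that $\Gamma_a(q)\ge0$ when $b_a\ge q$. Along any path,
$$\int_0^\tau r_aq\,du=g\tau+\Psi(1)-\Psi(q(\tau))-\int_0^\tau\Gamma_a(q)\,du.\tag{22}$$

**The benchmark.** Call an arm *greedy* at $q$ if it attains $p(q)$, so that $\Gamma_a(q)=0$. Any two of the functions $p_a$ cross at most twice. Arms 1 and 2 are greedy only when $q\ge g/r_a$, and there they lower the state at speed at least $1/10$. The functions $p_1,p_2$ are increasing and are below $p_3=1/2$ just above $b_3$.

Starting from $q=1$, greedy play therefore switches permanently to arm 3 within time 10, and the state converges exponentially to $b_3$. Starting from $b_3$, greedy play uses arms 1 and 2 and reaches $g/r_1$, where $\Psi=0$, within time 10.

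Follow the first of these schedules, and then the second, timed to end at $\tau$. The mismatch in the state at the junction is at most $e^{20-\tau}\le\lambda$. This mismatch, and rounding the $O(1)$ switching times to whole rounds, change the integrated reward by $O(\lambda)$. So some sequence earns integrated reward $g\tau+\Psi(1)-O(\lambda)$. By (1) and (22), every sequence satisfies
$$V^*-\sum_tr_{a_t}q_t\ge\frac1\Lambda\int_0^\tau\Gamma_a(q)\,du-O(\lambda T).\tag{23}$$

**The first rounds.** During the first $m=\lfloor\delta/\lambda\rfloor$ rounds, $q=1-x$ with $0\le x\le\delta$. Direct calculation gives
$$p_1(q)-p_2(q)=\frac{\pm\delta-0.35x+0.6x^2}{q(4q-1)}.$$
This has the sign of the instance and absolute value at least $\delta/5$. Hence $\Gamma_2\ge\delta/10$ in the positive instance, and $\Gamma_1\ge\delta/10$ in the negative one. In both, $\Gamma_3=1/20+O(\delta)\ge1/40$.

Stop the policy after $m$ rounds, or earlier once it has pulled arm 3 at least $\delta m$ times. In every round played, the same past actions produce states in the two instances that differ by at most $4\delta\lambda\cdot\delta m$. All mean rewards lie in $[0.4,0.85]$, where the Kullback–Leibler divergence between Bernoulli laws is at most eight times the squared difference of their means. By the chain rule, the divergence between the stopped histories is at most
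$$128\,\delta^4\lambda^2m^3\le128\,\delta^7/\lambda=128c^7\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $E$ be the event that the stopped history contains at least $\delta m$ pulls of arm 3 or at least $m/3$ pulls of arm 2. On $E^c$, it contains at least $m/3$ pulls of arm 1. The first term on the right of (23) is thus at least $\delta m/40$ on $E$ in the positive instance, and on $E^c$ in the negative instance.

Since $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$, one of the instances has regret at least
$$\delta m/160-O(\lambda^{-3/7})=\Omega(\lambda^{-5/7}).\qquad∎$$

### B.6 Proof of Proposition 2

Against an adaptive adversary with rewards in $[0,1]$, the expected reward of EXP3 is at least that of any fixed arm, on the same realized reward vectors, minus $\sqrt{2KT\log K}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Since $q_t\ge1-\lambda T$ and $V^*\le T\max_ar_a$, the upper bound follows.

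For the lower bound, let every $r_a=1/2$. In one instance, arm 1 has end state one and the other arms have end state zero. In the second instance, these values are reversed. An optimal sequence keeps $q_t=1$. Pulling an arm with end state zero in a round $t\le T/2$ costs
$$\tfrac12\big(1-(1-\lambda)^{T-t}\big)=\Omega(\min\{1,\lambda T\}),$$
and these costs add.

Put $n=\lceil\min\{T,\lambda^{-2/3}\}/4\rceil\le T/2$. In the first $n-1$ rounds, the mean rewards lie in $[3/8,1/2]$ and differ between the instances by at most $\lambda(n-1)/2$. The divergence between these histories is at most $2\lambda^2(n-1)^3\le1/2$. Every pull is costly in exactly one of the instances. By Pinsker's inequality, one instance has at least $n/4$ costly pulls in expectation among the first $n$. ∎
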